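\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\title{Dynamic Regret of Random Feature-based\\
Online Multi-kernel Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features make it possible to learn online with several kernels at a
fixed cost per learner. Shen, Chen and Giannakis combined such learners in a
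scheme termed AdaRaker. Their main theorem bounds its dynamic regret by
$\tilde{\mathcal O}(T^{2/3}\cV^{1/3})$ with high probability, where $\cV$ is
the accumulated variation of the losses. This paper gives a short,
self-contained proof that replaces kernel approximation by interpolation at two
points, and needs no regret bound on arbitrary intervals. The bound then holds
for every draw of any number of features. A small change to the proof covers
variation measured on a bounded class of functions. The published statement
needs two corrections: $\cV$ must be bounded away from zero, and the ensemble
weights must be updated linearly, as in the work of Daniely, Gonen and
Shalev-Shwartz. Counterexamples show that the exponential update fails under
the stated assumptions with either sign. With its sign corrected, it remains
valid for the ridge-regularized losses of the original paper.
\end{abstract}

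\noindent\textbf{Keywords:} Online learning, multi-kernel learning, random
features, dynamic regret, interpolation.

\section{Introduction}

Online multi-kernel learning (MKL) estimates a nonlinear function from
streaming data while selecting its kernel from a dictionary. To keep the
complexity from growing with the data, \citet{shen} replace each kernel by
random features (RFs). Their Raker scheme runs gradient descent for each kernel
and mixes the predictions. Their AdaRaker scheme mixes Raker instances that
live on dyadic time intervals, in order to track a function that changes in an
unknown way.

The main result of that paper, its Theorem 2, compares AdaRaker with the best
function of each time slot. The proof has four stages: i) the kernels are
approximated uniformly by their RF estimates; ii) this gives a static regret
bound against each reproducing kernel Hilbert space (RKHS); iii) a geometric
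covering lemma extends the bound to all time intervals; and iv) interval regret
is converted to dynamic regret. Stages i), iii) and iv) rest on results cited
from other papers.

The \emph{goal} here is a direct proof. The loss of one slot depends on a
function only through one value and its norm, so an RF predictor can match the
best function of that slot. The difference between the losses of two slots
depends only on two values, which an RKHS function can interpolate. These two
observations remove stages i) and ii). Stage iii) is avoided by cutting time
along the intervals that the algorithm already uses. What remains of stage iv)
takes one line.

\subsection{Related works}

The relevant literature falls in two groups.

\medskip
\noindent\textbf{RF-based online kernel learning.}
The uniform approximation theorem of \citet{rr07}, proved by a covering
argument, is used by \citet{shen} and in subsequent MKL work such as
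\citet{ghari}. Estimates for a fixed comparator can replace it
\citep{rr08,li,rokhlin}, but an approximation error remains in the bound.
\citet{rokhlin} and \citet{rk} obtain dynamic regret bounds in an RKHS for
other algorithms, under the square loss and in terms of path length.

\medskip
\noindent\textbf{Learning in dynamic environments.}
The dyadic ensemble is due to \citet{daniely}, whose analysis builds on
\citet{blum} and uses the linear update of \citet{cms}. The rate
$T^{2/3}\cV^{1/3}$, and the device of holding one minimizer fixed over a block
of slots, come from \citet{besbes}. The closest earlier argument is that of
\citet{zhang}, who derive this rate from interval regret without knowledge of
$\cV$. It supplies stage iv), takes stage iii) as input, and does not treat
kernels. We know of no shorter treatment of the AdaRaker theorem.

The two lemmas below are standard, and are proved in full so that no work is
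hidden. Lemma~\ref{lem:raker} adds the potentials for gradient descent
\citep{zinkevich} and exponential weights \citep{cbl}. Lemma~\ref{lem:ada} is
the weight argument of \citet{daniely}. The new step is the passage between RF
predictors and the RKHS in Appendix~\ref{app:main}.

\subsection{Our contributions}

\textbf{c1)} The dynamic regret bound is proved without kernel approximation,
probability, or a covering lemma (Theorem~\ref{thm:main}a). The complete proof
is in Appendices~\ref{app:raker}, \ref{app:ada} and \ref{app:main}, and its only
outside tool is Hoeffding's lemma.

\textbf{c2)} The same argument handles the smaller variation taken over
functions of bounded norm (Theorem~\ref{thm:main}b), with a confidence level
independent of the input dimension. The static bound for Raker is recovered
as a by-product (Theorem~\ref{thm:static}).

\textbf{c3)} The theorem is shown to be false as printed. Reversing the sign in
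the printed weight update repairs it for exp-concave losses, but not for general
convex ones (Proposition~\ref{prop}).

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:pre} fixes the setting.
Sections~\ref{sec:static} and \ref{sec:dyn} treat static and dynamic
environments, and Section~\ref{sec:conc} concludes. Proofs are in the
appendices.

\medskip
\noindent\textbf{Notation.} Bold letters are column vectors, and
$(\cdot)^\top$ is transposition. Time intervals consist of integers, and $|I|$
is the length of $I$.

\section{Preliminaries and Problem Statement}\label{sec:pre}

The dictionary consists of kernels $\kappa_1,\dots,\kappa_P$ on $\mathbb R^d$,
with RKHSs $\cH_p$, of the form
\begin{equation}\label{eq:kernel}
\kappa_p(\x,\x')=\E_{\bv\sim\pi_p}\cos\big(\bv^\top(\x-\x')\big),
\end{equation}
where $\pi_p$ is a probability density. Given $D$ independent samples $\bv_i$
from $\pi_p$, set
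\[
\z_p(\x):=D^{-1/2}\big[\sin(\bv_1^\top\x),\dots,\sin(\bv_D^\top\x),
\cos(\bv_1^\top\x),\dots,\cos(\bv_D^\top\x)\big]^\top .
\]
Then $\|\z_p(\x)\|=1$ for every draw, and
$\hat\kappa_p(\x,\x'):=\z_p^\top(\x)\z_p(\x')$ is the sample mean corresponding
to \eqref{eq:kernel}.

In slot $t$ the learner sees $\x_t$, chooses a predictor $f$, and incurs
\[
\cL_t(f):=\cC(f(\x_t),y_t)+\lambda\Omega(\|f\|^2),
\]
where $\lambda>0$ and $\Omega$ is nondecreasing. For $f\in\cH_p$ the norm is
that of $\cH_p$. For an RF predictor $f=\bth^\top\z_p$ it is $\|\bth\|$, and we
write the loss as $\ell_{p,t}(\bth)$. The assumptions are those of
\citet{shen}, in the form in which their proofs use them.

\medskip
\noindent\textbf{(as1)} \emph{Each $\ell_{p,t}$ is convex, and $\cL_t$ satisfies
Jensen's inequality for convex combinations of predictors.}

\smallskip
\noindent\textbf{(as2)} \emph{The (sub)gradients of $\ell_{p,t}$ have norm at
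most $L$ on the ball $\|\bth\|\le C$, which contains the iterates. All
predictors formed by the algorithm have loss in $[-1,1]$.}

\smallskip
\noindent\textbf{(as3)} \emph{The kernels have the form \eqref{eq:kernel}.}

\medskip
Benchmark functions have norm at most $C$. In \citet{shen} the constant $C$
bounds the $\ell_1$ norm of their kernel coefficients, which implies this.

We use Hoeffding's lemma \citep{hoeffding}: a random variable $X\in[-1,1]$
satisfies
\begin{equation}\label{eq:hoeff}
\ln\E e^{sX}\le s\,\E X+s^2/2\qquad\text{for all } s\in\mathbb R .
\end{equation}

Two more facts are needed only for Theorems~\ref{thm:static} and
\ref{thm:main}b. First, restrict $\ell_{p,t}$ to a line through the origin
orthogonal to $\z_p(\x_t)$, and then to the line spanned by $\z_p(\x_t)$. By
(as2), on $[-C,C]$,
\begin{equation}\label{eq:lip}
a\mapsto\lambda\Omega(a^2)\ \text{is $L$-Lipschitz},\qquad
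a\mapsto\cC(a,y_t)\ \text{is $2L$-Lipschitz}.
\end{equation}
Second, let $e_1,\dots,e_m$ be errors $\hat\kappa_p(\x,\x')-\kappa_p(\x,\x')$ at
nonrandom triples $(p,\x,\x')$, and let $(q_j)$ be a nonrandom probability
vector. By \eqref{eq:hoeff},
$\E e^{D\epsilon|e_j|}\le2e^{D\epsilon^2/2}$ for $\epsilon>0$. Convexity of the
exponential and Markov's inequality give
\begin{equation}\label{eq:avg}
\Pr\Big(\sum_jq_j|e_j|>\epsilon\Big)\le2e^{-D\epsilon^2/2}.
\end{equation}

\section{Online MKL in Static Environments}\label{sec:static}

\subsection{The Raker scheme}

Raker with stepsize $\eta$ starts from $\bth_{p,1}=\mathbf 0$ and
$\bar w_{p,1}=1/P$. It predicts with
$\hat f_t=\sum_p\bar w_{p,t}\bth_{p,t}^\top\z_p$, and updates
\[
\bth_{p,t+1}=\bth_{p,t}-\eta\nabla\ell_{p,t}(\bth_{p,t}),\qquad
\bar w_{p,t+1}=\frac{\bar w_{p,t}\,e^{-\eta\ell_{p,t}(\bth_{p,t})}}
{\sum_q\bar w_{q,t}\,e^{-\eta\ell_{q,t}(\bth_{q,t})}} .
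\]

\subsection{Static regret analysis}

The first bound compares Raker with a fixed RF predictor.

\begin{lemma}\label{lem:raker}
Under (as1) and (as2), for all $p$, $m$ and $\|\bth\|\le C$, Raker satisfies
\[
\sum_{t=1}^m\big(\cL_t(\hat f_t)-\ell_{p,t}(\bth)\big)
\le\frac{\ln P+C^2/2}{\eta}+\frac{\eta(1+L^2)m}{2}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:raker}. \end{proof}

This lemma is all that the dynamic analysis needs. For completeness, we also
record its consequence for a fixed RKHS function.

\begin{theorem}\label{thm:static}
Assume (as1)--(as3), and let the data and
$f=\sum_j\alpha_j\kappa_p(\cdot,\x_j)$ with $\sum_j|\alpha_j|\le C$ be fixed
before the features are drawn. For every $\epsilon>0$, with probability at least
$1-3e^{-D\epsilon^2/2}$,
\[
\sum_{t=1}^T\big(\cL_t(\hat f_t)-\cL_t(f)\big)
\le\frac{\ln P+C^2/2}{\eta}+\frac{\eta(1+L^2)T}{2}+3\epsilon LCT .
\]
For $\epsilon=2$ the bound holds for every draw.
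\end{theorem}
\begin{proof} See Appendix~\ref{app:static}. \end{proof}

Theorem 1 of \citet{shen} allows failure probability
$2^8(\sigma_p/\epsilon)^2e^{-D\epsilon^2/(4d+8)}$, where
$\sigma_p^2=\E_{\pi_p}\|\bv\|^2$. Ours is smaller if $\epsilon\le9\sigma_p$, and
otherwise the bound for $\epsilon=2$ can be used. For a fixed data sequence
their theorem thus follows, with its constant taken as
$C\max\{3,1/\sigma_p\}$.

\section{Online MKL in Dynamic Environments}\label{sec:dyn}

\subsection{The AdaRaker scheme}

Let $\cI$ be the family of dyadic intervals $[i2^j,(i+1)2^j)$ with $i\ge1$ and
$j\ge0$. On each $I\in\cI$ a fresh Raker instance runs with stepsize
$\eta_I:=\min\{1/2,\eta_0/\sqrt{|I|}\}$, where $\eta_0>0$ is a constant. It
produces predictors $\hat f^I_t$ and has weight $h^I_t$, equal to $\eta_I$ in the
first slot of $I$. AdaRaker predicts with
\[
\hat f_t:=\sum_{I\ni t}h^I_t\hat f^I_t\Big/\sum_{I\ni t}h^I_t ,
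\]
and updates the weights by
\begin{equation}\label{eq:update}
h^I_{t+1}=h^I_t\big(1+\eta_Ir^I_t/2\big),\qquad
r^I_t:=\cL_t(\hat f_t)-\cL_t(\hat f^I_t).
\end{equation}
This is the rule of \citet{daniely}, to which the proof of \citet{shen} refers.
The factor $1/2$ rescales losses from $[-1,1]$ to a unit range. The rule printed
in \citet{shen} multiplies by $e^{-\eta_Ir^I_t}$ instead, and
Section~\ref{sec:corr} shows why it must be changed.

\subsection{Dynamic regret analysis}

Regret has to be controlled only on the intervals in $\cI$, and only against RF
predictors. Put
\[
\Gamma_T:=\max\{2,1/\eta_0\}\big(\ln P+C^2/2+2\ln(2T)\big)+\eta_0(5+L^2)/2 .
\]

\begin{lemma}\label{lem:ada}
Under (as1) and (as2), for all $I\in\cI$, $p$ and $\|\bth\|\le C$, AdaRaker
satisfies
\[
\sum_{t\in I,\;t\le T}\big(\cL_t(\hat f_t)-\ell_{p,t}(\bth)\big)
\le\Gamma_T\sqrt{|I|}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:ada}. \end{proof}

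For a class $\cF\subseteq\bigcup_p\cH_p$, let the benchmark $f^*_t$ minimize
$\cL_t$ over $\cF$, with $\|f_t^*\|\le C$. The dynamic regret and the
accumulated variation are
\[
{\rm Reg}^{\rm d}(T):=\sum_{t=1}^T\big(\cL_t(\hat f_t)-\cL_t(f^*_t)\big),\qquad
\cV:=\sum_{t=1}^{T-1}\sup_{f\in\cF}\big|\cL_{t+1}(f)-\cL_t(f)\big| .
\]
Let $\bar\cV:=\max\{\cV,T^{-1/2}\}$, and define constants $C_0,C_1$ by
$C_0+C_1\ln T=5\Gamma_T$.

\begin{theorem}\label{thm:main}
Assume (as1)--(as3).

\smallskip\noindent
(a) If $\cF=\bigcup_p\cH_p$, then for every $D\ge1$, every draw of the features
and every data sequence,
\begin{equation}\label{eq:main}
{\rm Reg}^{\rm d}(T)\le(2+C_0+C_1\ln T)\,T^{2/3}\,\bar\cV^{1/3}.
\end{equation}
(b) If $\cF=\bigcup_p\{f\in\cH_p:\|f\|\le C\}$, then \eqref{eq:main} holds with
the additional term $2\epsilon LCT$ whenever
$|\hat\kappa_p-\kappa_p|\le\epsilon$ for all $p$ and all pairs of inputs. For
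data fixed before the features are drawn, the same bound holds with probability
at least $1-2e^{-D\epsilon^2/2}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Part (a) is Theorem 2 of \citet{shen}, with their benchmark and their variation,
and with certainty in place of high probability. In particular, the data may
react to the features.

Variation over a whole RKHS is a demanding measure. For nonconstant convex costs
it is infinite as soon as two consecutive inputs differ, because $f(\x_t)$ and
$f(\x_{t+1})$ can be chosen independently. Part (b) shows that the simplicity of
the proof does not depend on this. There $\cV$ is always finite, and for
$\epsilon=(\bar\cV/T)^{1/3}$ the additional term only increases $C_0$ by $2LC$.
Confidence $1-\delta$ is then reached with
$D\ge2(T/\bar\cV)^{2/3}\ln(2/\delta)$ features, whatever $d$ and $P$ are. The
original analysis takes $\epsilon$ of order $T^{-1/2}$ and needs $D$ of order
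$dT\ln T$.

\subsection{Corrections to the published statement}\label{sec:corr}

The published bound has $\cV$ in place of $\bar\cV$. Some floor is necessary,
since a constant loss has $\cV=0$ and can cause positive regret in the first
slot. The condition $\cV\ge T^{-1/2}$ is implicit in the original proof, whose
blocks of length $(T/\cV)^{2/3}$ must fit in the horizon. A similar floor
appears in \citet{zhang}.

The second correction is the update \eqref{eq:update}. The original proof
applies an exponential-weights bound for one common stepsize to instances with
different stepsizes. The next result shows when exponential weights can be kept.
It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop}
Fix any $\eta_0>0$, and replace the factor $1+\eta_Ir^I_t/2$ in
\eqref{eq:update} as follows.

\smallskip\noindent
(i) With the printed factor $e^{-\eta_Ir^I_t}$, there is a sequence satisfying
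(as1)--(as3) with $\cV=0$ and regret linear in $T$.

\smallskip\noindent
(ii) With the factor $e^{\eta_Ir^I_t}$, Theorem~\ref{thm:main} holds if, for some
$\beta>0$, every $e^{-\beta\cL_t}$ is concave on the convex hull of the
predictors $\hat f_t^I$. The constants then depend also on $\beta$.

\smallskip\noindent
(iii) With the factor $e^{\eta_Ir^I_t}$ and $\cF=\bigcup_p\cH_p$, there are
arbitrarily long sequences satisfying (as1)--(as3), with fixed $P$, $C$ and $L$,
for which $\cV=\mathcal O(T/\ln^4T)$ and ${\rm Reg}^{\rm d}(T)\ge T/9$. Hence
\eqref{eq:main} fails for every choice of $C_0$ and $C_1$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:prop}. \end{proof}

A $\mu$-strongly convex, $G$-Lipschitz function satisfies the condition in (ii)
with $\beta=\mu/G^2$ \citep{hak}. Give a mixture $\sum_p\bth_p^\top\z_p$ the
squared norm $\sum_p\|\bth_p\|^2$. Then (ii) covers the three examples of
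\citet{shen}: the square, hinge and logistic costs with regularizer
$\lambda\|f\|^2$.

\section{Concluding Remarks}\label{sec:conc}

The dynamic regret bound for AdaRaker follows from two telescoping arguments and
interpolation at two points. The features need not approximate the kernels when
variation is measured over the whole RKHS. When it is measured over a ball, one
average of $T$ kernel errors is all that has to be small. For general convex
losses the guarantee holds with the linear weight update, and fails with the
exponential one.

\appendix

\section{Proof of Lemma \ref{lem:raker}}\label{app:raker}

Write $l_q:=\ell_{q,t}(\bth_{q,t})$. Expanding the square and using convexity
gives
\[
\tfrac12\|\bth_{p,t+1}-\bth\|^2-\tfrac12\|\bth_{p,t}-\bth\|^2
\le\eta\big(\ell_{p,t}(\bth)-l_p\big)+\eta^2L^2/2 .
\]
By \eqref{eq:hoeff} and (as1),
\[
\ln\bar w_{p,t}-\ln\bar w_{p,t+1}
=\eta l_p+\ln\sum_q\bar w_{q,t}e^{-\eta l_q}
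\le\eta\big(l_p-\cL_t(\hat f_t)\big)+\eta^2/2 .
\]
Add the two inequalities and sum over $t$. The potential
$\frac12\|\bth_{p,t}-\bth\|^2-\ln\bar w_{p,t}$ is nonnegative and is initially at
most $C^2/2+\ln P$, which gives the claim. \qed

\section{Proof of Theorem \ref{thm:static}}\label{app:static}

Apply Lemma~\ref{lem:raker} to $\bth:=\sum_j\alpha_j\z_p(\x_j)$, which has norm
at most $C$. By \eqref{eq:lip}, it suffices to show that
\[
\frac1T\sum_{t=1}^T|\bth^\top\z_p(\x_t)-f(\x_t)|\le C\epsilon
\qquad\text{and}\qquad\|\bth\|\le\|f\|+C\epsilon .
\]
Both always hold for $\epsilon=2$. The first fails with probability at most
$2e^{-D\epsilon^2/2}$, by \eqref{eq:avg} for the pairs $(\x_j,\x_t)$ with weights
proportional to $|\alpha_j|$.

For the second we use Bernstein's inequality \citep[Theorem 2.10]{blm}: the
average of $D$ i.i.d.\ variables in $[0,B]$ with mean $\mu$ exceeds
$\mu+\sqrt{2B\mu s/D}+Bs/(3D)$ with probability at most $e^{-s}$. Here
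$\|\bth\|^2$ is the average over $i$ of
$|\sum_j\alpha_j\exp(\sqrt{-1}\,\bv_i^\top\x_j)|^2\in[0,C^2]$, whose mean is
$\|f\|^2$. For $s=D\epsilon^2/2$ the threshold is at most
$(\|f\|+C\epsilon)^2$. \qed

\section{Proof of Lemma \ref{lem:ada}}\label{app:ada}

At most $\sum_{j\ge0}T/2^j=2T$ intervals of $\cI$ start by slot $T$. For each of
them set
\[
g^I_t:=\prod_{s\in I,\;s<t}\big(1+\eta_Ir^I_s/2\big).
\]
Since $|\eta_Ir^I_s/2|\le\eta_I\le1/2$, these numbers are positive. Also
$g_1^I=1$, and $h^I_t=\eta_Ig^I_t$ for $t\in I$. In slot $t$ their sum changes by
$\frac12\sum_{I\ni t}h^I_tr^I_t$, which is at most $0$ by (as1). Hence
$g^I_{T+1}\le2T$. Taking logarithms and using $\ln(1+u)\ge u-u^2$ for
$|u|\le1/2$ gives
\[
\sum_{t\in I,\;t\le T}r^I_t\le\frac{2\ln(2T)}{\eta_I}+2\eta_I|I| .
\]
Add Lemma~\ref{lem:raker} for the instance on $I$, and use
$1/\eta_I\le\max\{2,1/\eta_0\}\sqrt{|I|}$ and
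$\eta_I|I|\le\eta_0\sqrt{|I|}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{Part (a).} Assume $\cV<\infty$. Take $I\in\cI$ with first slot
$s\le T$, and let $\cV_I$ be the part of the sum $\cV$ with $t,t+1\in I$. Choose
$p$ with $f^*_s\in\cH_p$, and set
\[
\alpha:=f^*_s(\x_s),\qquad\bth:=\alpha\,\z_p(\x_s).
\]
This RF predictor takes the same value as $f^*_s$ at $\x_s$. The reproducing
property gives $\|\bth\|=|\alpha|\le\|f^*_s\|\le C$. Therefore, for $t\in I$ with
$t\le T$,
\begin{equation}\label{eq:one}
\ell_{p,s}(\bth)\le\cL_s(f^*_s)\le\cL_s(f^*_t)\le\cL_t(f^*_t)+\cV_I .
\end{equation}

Next choose $f\in\cH_p$ that agrees with $\bth^\top\z_p$ at $\x_s$ and $\x_t$.
This is trivial if $\x_s=\x_t$. Otherwise $|\kappa_p(\x_s,\x_t)|<1$, because
$\pi_p$ is a density, and so the $2\times2$ kernel matrix is invertible. The
regularizer cancels in a difference of losses, whence
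\begin{equation}\label{eq:two}
\ell_{p,t}(\bth)-\ell_{p,s}(\bth)=\cL_t(f)-\cL_s(f)\le\cV_I .
\end{equation}
By \eqref{eq:one} and \eqref{eq:two}, the difference
$\ell_{p,t}(\bth)-\cL_t(f^*_t)$ is at most $2\cV_I$, and it is at most $0$ for
$t=s$. Lemma~\ref{lem:ada} now gives
\begin{equation}\label{eq:block}
\sum_{t\in I,\;t\le T}\big(\cL_t(\hat f_t)-\cL_t(f^*_t)\big)
\le\Gamma_T\sqrt{|I|}+2(|I|-1)\cV_I .
\end{equation}

Let $n_*:=(T/\bar\cV)^{2/3}\le T$, and let $n$ be the largest power of two not
exceeding $\max\{1,n_*\}$. The horizon is covered by the disjoint intervals
$[1,2),[2,4),\dots,[n/2,n)$ and $[in,(i+1)n)$ for $1\le i\le T/n$, all of which
belong to $\cI$. The square roots of their lengths sum to at most
$\sqrt n/(\sqrt2-1)+T/\sqrt n\le3.5\,T/\sqrt n$. Summing \eqref{eq:block}, and
using $n\ge n_*/2$ and $n-1\le n_*$, we obtain
\[
{\rm Reg}^{\rm d}(T)\le\frac{3.5\,\Gamma_TT}{\sqrt n}+2(n-1)\cV
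\le(5\Gamma_T+2)\,T^{2/3}\bar\cV^{1/3}.
\]

\noindent\textbf{Part (b).} Only \eqref{eq:two} changes. Take
$f:=\alpha\kappa_p(\cdot,\x_s)\in\cF$. It agrees with $\bth^\top\z_p$ at $\x_s$,
and differs from it at $\x_t$ by $\alpha e_t$, where
$e_t:=\hat\kappa_p(\x_s,\x_t)-\kappa_p(\x_s,\x_t)$. By \eqref{eq:lip}, the bound
in \eqref{eq:two} grows by at most $2LC|e_t|$. The regret bound thus grows by at
most $2LC\sum_{t\le T}|e_t|$, which proves the first claim. The partition and
the indices $p$ depend only on the data, so \eqref{eq:avg} with $q_t=1/T$ proves
the second. \qed

\section{Proof of Proposition \ref{prop}}\label{app:prop}

Both counterexamples use $P=1$, a constant input $\x$, convex costs
$c_t(a)=\cC(a,y_t)$, and $\Omega=0$. Each instance then performs scalar gradient
descent from $0$ on its prediction $a^I_t$, with any choice of subgradient at a
kink. AdaRaker predicts the weighted mean $\hat a_t$. The run does not depend on
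the features, so costs chosen in response to it form a fixed sequence.

If a strictly increasing $\Omega$ is desired, take $\Omega(u)=u$ and the cost
$c_t(a)-\lambda a^2$ with $\lambda$ small. This adds to the loss the term
$\lambda(\|f\|^2-f(\x)^2)$. That term is convex, nonnegative and independent of
$t$, and it vanishes along the run and at the benchmarks.

\subsection*{Part (i)}

Let $c_t(a)=(1-a)^2/4$ and $C=1$. After $k$ steps an instance predicts
$1-(1-\eta_I/2)^k\in[0,1]$, so $\eta_I\sum_tc_t(a^I_t)\le1/2$. Since
$-r^I_t\le c_t(a^I_t)$, we get $h^I_t\le\sqrt e\,\eta_I$. The active weights
therefore sum to at most $\sqrt e\,\eta_0\sum_j2^{-j/2}\le6\eta_0$. The active
instance of length one predicts $0$ and has weight $\min\{1/2,\eta_0\}$. Hence
$1-\hat a_t$ is bounded below by a positive constant, while the benchmark has
zero loss.

\subsection*{Part (ii)}

Repeat Appendix~\ref{app:ada} with
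$g^I_t:=\exp(\eta_I\sum_{s\in I,s<t}r^I_s)$. The quotient $(e^{\eta r}-1)/\eta$
is nondecreasing in $\eta>0$. Instances with $\eta_I>\beta$ have length less than
$\eta_0^2/\beta^2$, so their weights are bounded, and so is the number of them
active in any slot. For a constant $A=A(\eta_0,\beta)$ it follows that
\[
\sum_I(g^I_{t+1}-g^I_t)=\sum_{I\ni t}h^I_t\,\frac{e^{\eta_Ir^I_t}-1}{\eta_I}
\le A+\sum_{I\ni t}h^I_t\,\frac{e^{\beta r^I_t}-1}{\beta}\le A,
\]
where the last step is concavity of $e^{-\beta\cL_t}$. Thus
$\sum_{t\in I,\,t\le T}r^I_t\le\ln((2+A)T)/\eta_I$. Lemma~\ref{lem:ada} follows
with new constants, and Appendix~\ref{app:main} is unchanged.

\subsection*{Part (iii)}

The second-order term of the exponential creates weight. We use it to make the
slowest instance so heavy that AdaRaker can no longer track changes.

\medskip
\noindent\textbf{Parameters.} Fix $b\ge\max\{1,\eta_0\}$ with
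$e^{-b^2/2}\le\eta_0^2/200$, and let $\gamma:=1/(2b)$ and $C:=2b$. The costs below
are specified on $[-2b,2b]$, where they are convex, $\gamma$-Lipschitz and zero
at $0$. All predictions stay in this interval. Continue each cost with slope $-1$
to the left and $+1$ to the right. Each cost then has a minimizer in the
interval, and each change of cost adds at most $2$ to $\cV$.

Let $N\to\infty$, $n\asymp\ln^{20}N$ and $\tau\asymp\ln^4N$ be powers of two. Set
$U:=n^{1/4}$, $K:=n^{40}$ and $T:=2N-1$. Implied constants, and positive
constants denoted by $c$, depend only on $\eta_0$ and $b$. Costs not specified
below are zero on $[-2b,2b]$.

\medskip
\noindent\textbf{The costs on $[N,3N/2)$.} Cut this range into blocks of length
$K$. Call an instance \emph{long} if $|I|>K$, and \emph{short} otherwise. Short
instances are fresh at the start of a block. Let $H$ be the total weight of the
long instances at that time. Let $J\in\cI$ consist of the first $n$ slots of the
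block, and put $\eta:=\eta_J=\eta_0/\sqrt n$. There are three cases.
\begin{enumerate}
\item If $H\le N^{1/4}$, use $\gamma a$ and then $-\gamma a$ in the first two
slots.
\item If $N^{1/4}<H\le e^U$, put $M:=H/n^4$ and define
$\rho=\mathcal O(n^{-1/4})$ by $\frac34n\eta\rho b=\ln M$. Fill $J$ with three
phases: $3n/4$ slots of $-\rho\min\{a,b\}$; then $n/8$ slots alternating
$\gamma a$ and $-\gamma a$; then $n/8$ slots of $6\rho\max\{a,0\}$.
\item If $H>e^U$, use zero costs.
\end{enumerate}
A long instance that enters a block at $0$ meets only linear pieces $\xi_ta$ of
the costs, with $\sum_t\xi_t=0$. It therefore leaves at $0$, and its cost in the
block is $\frac{\eta_I}{2}\sum_t\xi_t^2\in[0,\eta_In]$. By induction, all
instances are at $0$ at the start of every block.

We claim that \emph{in cases 1 and 2 AdaRaker's cost in the block is at least
$cN^{-1/4}$}. In case 1 the first slot costs nothing and changes no weight. In
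the second slot all predictions are nonpositive, and the total weight is
$H+\mathcal O(1)$. The instance of length two has constant weight and a constant
negative prediction. This proves the claim in case 1.

\medskip
\noindent\textbf{The claim in case 2.} For a short $I$ that meets $J$, put
$w^I_t:=\exp(-\eta_I\sum_{s\in I,s<t}c_s(a^I_s))$. Costs in the first phase are
at least $-\rho b$. Two consecutive steps in the second phase cost
$\eta_I\gamma^2\ge0$ together, and a single step costs at least $-1$. Costs in the
third phase are nonnegative. Thus
\[
\ln w^I_t\le\eta_I\rho b\min\{|I|,3n/4\}+1 .
\]
This gives $w^J_t\le eM$. For $I\ne J$ we have $|I|\le n/2$ or $|I|\ge2n$, and it
gives $w^I_t\le eM^{0.95}$.

Suppose that the absolute values of AdaRaker's costs in $J$ before slot $t$ sum
to at most $1$. Then the long instances have total weight
$H(1+\mathcal O(n^{-19}))$ and predictions $\mathcal O(n^{-19})$. The short
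instances other than $J$ have total weight $\mathcal O(HN^{-1/80})$, and
$h^J_t=\mathcal O(Hn^{-4})$. Hence
\[
\hat a_t=h^J_ta^J_t/H+\mathcal O(n^{-8})=\mathcal O(n^{-4}).
\]
By induction the absolute costs sum to $\mathcal O(n^{-3})$ throughout $J$.
Writing $w_t:=w^J_t$ and $a_t:=a^J_t$, we deduce that
$h^J_t=\eta w_t(1+\mathcal O(n^{-3}))$ and
$\hat a_t=\eta w_ta_t/H+\mathcal O(n^{-7})$.

For $\delta\ge0$ we have $c_t(\delta a_t)\ge\delta(c_t(a_t)-\eta\rho^2)$. In the
first phase this follows from $a_t\le b+\eta\rho$, and in the others from
homogeneity. Put $u_t:=\eta c_t(a_t)$, so that $w_{t+1}=w_te^{-u_t}$, and let
$w_{\rm end}$ be the final value. Taking $\delta=\eta w_t/H$ and using
$\rho\to0$, we find
\begin{align}
H\sum_{t\in J}c_t(\hat a_t)&\ge\sum_{t\in J}w_tu_t-o(M)\nonumber\\
&=1-w_{\rm end}+\sum_{t\in J}w_t\big(e^{-u_t}-1+u_t\big)-o(M).\label{eq:pump}
\end{align}
Every term of the last sum is nonnegative. We now follow $J$ through the three
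phases.

In the first phase $a_t$ rises to $b+o(1)$ in steps $\eta\rho=o(1)$ and stays
there, since $\frac34n\eta\rho\to\infty$. At the end of the phase $w_t$ equals
\[
w_*=M\exp\Big(-\sum_t\eta\rho\max\{b-a_t,0\}\Big)=Me^{-b^2/2+o(1)}.
\]
In the second phase $|u_t|=\eta(1/2+o(1))$ and
$w_t\ge w_*\exp(-\eta^2\gamma^2n/16-\eta)\ge0.9\,w_*$. Its contribution to the
last sum in \eqref{eq:pump} is therefore at least
\[
\frac n8\cdot0.9\,w_*\cdot\eta^2\Big(\frac18-o(1)\Big)\ge\frac{\eta_0^2w_*}{100},
\]
and the phase ends with $w_t\le w_*$. In the third phase $a_t$ falls from
$b+o(1)$ to $o(1)$ in steps $6\eta\rho$, so the $u_t$ sum to $b^2/2+o(1)$. Thus
$w_{\rm end}\le(1+o(1))\eta_0^2w_*/200$. By \eqref{eq:pump}, AdaRaker's cost is
at least $cM/H=cn^{-4}$, which proves the claim.

\medskip
\noindent\textbf{The weight of $I_0:=[N,2N)$.} AdaRaker's cost is nonnegative in
every block. We show that every block lies in a dyadic subinterval of $[N,3N/2)$
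on which AdaRaker's average cost is at least $U/(2\eta_0\sqrt N)$. In cases 1
and 2 the block itself will do. In case 3 some long instance has
$h^I_t\ge e^{U/2}$. Its own cost so far is nonnegative, so AdaRaker's cost on
$I\cap[N,3N/2)$ is at least $U/(2\eta_I)\ge|I|U/(2\eta_0\sqrt N)$, as required.

The maximal such subintervals partition $[N,3N/2)$, so AdaRaker's cost there is
at least $U\sqrt N/(4\eta_0)$. The cost of the instance on $I_0$ is at most
$\eta_{I_0}nN/K$. At slot $3N/2$ its weight is therefore at least
$\eta_{I_0}e^{U/4-o(1)}\ge e^{U/5}$, while all other active instances are fresh.

\medskip
\noindent\textbf{The costs on $[3N/2,2N)$.} Use $\max\{\pm\gamma a,-1/2\}$,
reversing the sign every $\tau$ slots. If $\eta_I\gamma\tau<b$, the instance on
$I$ never reaches a kink and $|a^I_t|\le\eta_I\gamma\tau$. Otherwise
$|a^I_t|\le2b\le2\eta_I\gamma\tau$. In both cases $|a^I_t|\le\eta_I\tau$.

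As long as $h^{I_0}_t\ge e^{U/6}$ and all other weights are at most $e^{U/10}$, we
have $|\hat a_t|\le2\eta_{I_0}\tau$, and hence $|r^I_t|\le3\eta_I\tau$ for every
active $I$. Each $\ln h^I_t$ then moves in total by at most
$3\eta_I^2|I|\tau\le3\eta_0^2\tau=o(U)$. By induction these weight bounds hold
until slot $T$.

In each of the last $N/2$ slots AdaRaker thus has cost $o(1)$, while the benchmark
has cost $-1/2$. The regret in every earlier slot is nonnegative, so
${\rm Reg}^{\rm d}(T)\ge(1/4-o(1))N\ge T/9$. The cost changes
$\mathcal O(nN/K+N/\tau)$ times, so $\cV=\mathcal O(T/\ln^4T)$. The right side of
\eqref{eq:main} is then $\mathcal O(T/\ln^{1/3}T)=o(T)$. \qed

\end{document}
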